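# Minimax Optimal Haar Ambiguity Sets under Pointwise Density Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract— We determine how small a data-driven ambiguity set can be when the unknown density lies between two given functions on a bounded rectangle. The bounds need no regularity and may vanish on arbitrary sets. We assume only that the upper one is integrable and that their integrals lie strictly on either side of one. For every $p\in[1,\infty)$, we construct a single scalar feature of the uncertainty and constrain fewer than $N$ of its Haar coefficients, where $N$ is the number of samples. The resulting set contains the true density with prescribed probability. Up to a polylogarithmic factor and an adjustable resolution error, its $p$-Wasserstein diameter is the smallest that any procedure can guarantee. The constant depends only on $p$ and on one ratio formed from the integrals of the bounds. To the same accuracy, we express the optimal diameter as the value of a deterministic network design problem.**

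## I. Introduction

A distributionally robust decision protects against every distribution in an ambiguity set, and pays for each implausible one that the set admits. Prior knowledge can lower this price. A designer may know the density almost exactly in one region, only roughly in another, and know that it vanishes in a third. We ask how much such knowledge is worth, and whether a tractable ambiguity set can exploit all of it.

*Literature review:* Wasserstein balls around the empirical distribution are a standard model in distributionally robust optimization (DRO) [2], with radii supplied by empirical convergence rates [3], [4]. More structured alternatives use confidence bands [5], independent components [6], or local discrepancy constraints [7]. Our starting point is the work of Boskos, Cortés, and Martínez [1], who combine pointwise density bounds with constraints on dyadic Haar coefficients. Their sets cover a projection of the true density and have one parameter per grid cell. Their bounds on the size of the sets do not use the density bounds, and optimality is not addressed.

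Minimax Wasserstein rates are known for unrestricted distributions [8] and for several smoothness classes [9], and adaptive confidence sets are studied in [10]. Niles-Weed and Berthet [9] show that for $p>1$ the rates change when densities may vanish. Their comparison of Wasserstein distances with wavelet norms requires a positive lower bound. Instance optimality for $p=1$ is studied in [11]. For convex models, the optimal error for a single linear functional is given by a modulus of continuity [12]. Estimates defined by finitely many linear statistics are near-optimal under geometric conditions on the model and the loss [13]. To our knowledge, neither the minimax Wasserstein rate nor an optimal ambiguity set has been published for general pointwise bounds.

Our main tools are the tree approximations of cuts of Räcke [14] and Räcke and Shah [15], the Ramsey partitions of Mendel and Naor [16], and Assouad's method [17]. Haar bases on adapted trees [18] and depth-first reductions to one dimension [19] have been used in regression. Network design under connectivity requirements goes back to [20].

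*Statement of contributions:* Let $r_N$ be the minimax $W_p$ error over all densities between the two bounds. Assume that the upper bound is integrable and that the two integrals lie strictly on either side of one. We prove three results.

1. A one-dimensional Haar ambiguity set, applied to a suitable scalar feature, covers the true density. Its diameter is at most a polylogarithmic multiple of $r_N+h$, where $h$ is the mesh of an auxiliary grid (Theorem 6.1). Its worst-case expectations are convex programs in at most $N$ variables.
2. Up to the same kind of error, $r_N$ is the cost of the cheapest network that can carry across each cut the mass that $N$ samples cannot locate (Theorem 6.2).
3. The ordering of the grid that defines the feature can be computed offline, in a number of steps polynomial in the grid size (Proposition 6.9).

For fixed bounds, dimension, and confidence, the loss in the first result is $O(\ln^8N)$. By contrast, both the dyadic basis and the Wasserstein ball can lose a power of $N$ (Section VII).

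## II. Preliminaries

*Notation:* We write $z_+:=\max\{z,0\}$ and identify a density with its measure. For nonnegative measures of equal mass, $W_p^p$ is the least value of $\int\|x-y\|^p$ over their couplings. The $W_p$-diameter of a set of distributions is denoted by $\operatorname{diam}_p$.

*Haar wavelets:* On $[0,1]$, let $\psi_{j,k}(t):=2^{j/2}\psi(2^jt-k)$ for $j\ge0$ and $0\le k<2^j$, where $\psi:=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. The projection $\Pi_J$ onto the constants and the wavelets with $j<J$ averages over dyadic intervals of length $2^{-J}$.

*Random partitions:* The following is [16, Theorem 3.2] combined with the inequality $K^{-16/\alpha}\ge1-16\ln K/\alpha$. It extends to pseudometrics by identifying points at distance zero.

**Fact 2.1:** ***(Ramsey partitions).*** Consider a pseudometric on $K\ge2$ points with diameter $\delta_0>0$. Let $\delta_j:=8^{-j}\delta_0$ and $\alpha>1$. There is a random sequence of nested partitions, trivial at level $0$, whose level-$j$ cells have diameter at most $\delta_j$, such that each point is *padded* with probability at least $1-16\ln K/\alpha$. A point is padded if, for every $j$, its level-$j$ cell contains all points within distance $\delta_j/\alpha$ of it.

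*Networks:* A network on a finite set $V$ assigns a capacity $\pi(x,y)\ge0$ to each unordered pair of distinct points. We write $\pi(\partial S):=\sum_{x\in S,\,y\notin S}\pi(x,y)$.

**Fact 2.2:** ***(Cut orders).*** Every network $\pi$ on $K$ points admits a linear order of $V$, called a *cut order*, with the following property. If $\nu\in\mathbb R^V$ has zero sum and $|\nu(S)|\le\pi(\partial S)$ for all order intervals $S$, then $|\nu(S)|\le q\,\pi(\partial S)$ for all $S\subset V$. Here $q=O(\ln^2(2K))$.

Indeed, [15] constructs in polynomial time a capacitated tree with leaf set $V$ in which the minimum cut between $S$ and $V\setminus S$ lies in $[\pi(\partial S),q\,\pi(\partial S)]$, with $q=O(\log^{3/2}K\log\log K)$. Connected components can be treated separately. Order the leaves by depth-first search. The leaves below a tree edge form an interval $S$, and that edge has capacity at least $\pi(\partial S)$. Hence $\nu$ can be routed in the tree, which gives the claim.

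## III. Problem formulation

Let $\Omega\subset\mathbb R^d$ be a rectangle, scaled to have diameter at most one. We observe independent samples $X_1,\dots,X_N$ of an unknown density $\rho$ on $\Omega$. From them we build an ambiguity set $\mathcal P$ and solve

$$\inf_{u\in\mathcal U}\ \max_{\rho'\in\mathcal P}\int_\Omega g(u,x)\rho'(x)\,dx. \tag{1}$$

**Assumption 3.1:** ***(Density bounds).*** The density $\rho$ belongs to the set $\mathcal D$ of probability densities between two known measurable functions $0\le\rho_{\rm low}\le\rho_{\rm up}$, where

$$\int\rho_{\rm low}<1<\int\rho_{\rm up}<\infty.$$

If either integral equals one, then $\mathcal D$ is a single density. Integrability of $\rho_{\rm up}$ is thus the only real restriction relative to [1].

Let $\rho_{\rm gap}:=\rho_{\rm up}-\rho_{\rm low}$, and let $a$, $b$, $w$ be the measures with densities $\rho_{\rm low}$, $\rho_{\rm up}$, $\rho_{\rm gap}$. Define

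$$\theta:=\frac{1-a(\Omega)}{w(\Omega)}\in(0,1),\qquad \kappa:=\frac1{\min\{\theta,1-\theta\}}\ge2 .$$

Then $1<b(\Omega)\le\kappa$. Bounds placed symmetrically around a nominal density have $\kappa=2$, whatever their shape and width. **In Sections IV–VI, $C$ denotes constants that depend only on $p$ and $\kappa$.**

Fix $p\in[1,\infty)$. The *minimax radius* $r_N$ is the infimum of all $r$ for which some estimator $\widehat P$ satisfies

$$\mathbb P_\rho\big(W_p(\widehat P,\rho)\le r\big)\ge3/4\qquad\forall\rho\in\mathcal D .$$

Suppose that, for every $\rho\in\mathcal D$, an ambiguity set contains $\rho$ and has diameter at most $r$ with probability $3/4$. Selecting one of its members gives such an estimator, so $r\ge r_N$.

*Problem formulation:* Determine $r_N$, and find a tractable ambiguity set that covers $\rho$ with probability $1-\delta$ and has diameter comparable to $r_N$.

The construction uses a partition of $\Omega$ into $K\ge2$ boxes, called pixels, of diameter at most $h\le1$. Let $V$ be the set of their centers and put

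$$L:=\ln(8KN/h).$$

A subset of $V$ also denotes the union of its pixels, so each measure on $\Omega$ induces a vector on $V$. Passing to this vector moves a probability measure by at most $h$ in $W_p$.

## IV. Wavelet ambiguity sets for a scalar feature

A *feature* is a measurable map $\Phi:\Omega\to[0,1]$ that sends $b/b(\Omega)$ to Lebesgue measure. For $\delta\in(0,1/4]$, let

$$\tau:=\ln\frac{2N}\delta,\qquad J:=\max\Big\{0,\Big\lfloor\log_2\frac N\tau\Big\rfloor\Big\},\qquad\varepsilon:=3\sqrt{\frac{\kappa\tau}N}.$$

Define the coefficients and their estimates by

$$\beta_{j,k}(\rho'):=\int\psi_{j,k}(\Phi(x))\rho'(x)\,dx,\qquad\widehat\beta_{j,k}:=\frac1N\sum_{i=1}^N\psi_{j,k}(\Phi(X_i)).$$

Our ambiguity set is

$$\mathcal P:=\big\{\rho'\in\mathcal D:\ |\beta_{j,k}(\rho')-\widehat\beta_{j,k}|\le\varepsilon\ \text{ for all } j<J \text{ and all } k\big\}. \tag{2}$$

It constrains $2^J-1<N$ coefficients, in any dimension. If it is empty, we replace $\widehat\beta$ by the coefficients of $\rho_{\rm low}+\theta\rho_{\rm gap}\in\mathcal D$.

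**Proposition 4.1:** ***(DRO reformulation).*** If $g(u,\cdot)$ is bounded and measurable, the inner maximum in (1) equals

$$\inf_{(\lambda_0,\lambda)\in\mathbb R^{2^J}}\ \lambda_0+\lambda^\top\widehat\beta+\varepsilon\|\lambda\|_1+\int\big(\rho_{\rm low}\,z+\rho_{\rm gap}\,z_+\big)\,dx,$$

where $z:=g(u,\cdot)-\lambda_0-\sum\lambda_{j,k}\,\psi_{j,k}\circ\Phi$. If $g$ is convex in $u$, this objective is jointly convex in $(u,\lambda_0,\lambda)$.

*Proof:* Dualize the unit mass and coefficient constraints. The functions between $\rho_{\rm low}$ and $\rho_{\rm up}$ form a convex, weakly compact subset of $L^1$, so the minimax theorem applies. Maximizing $\int z\rho'$ pointwise gives the integrand, which is convex and nondecreasing in $z$. ∎

## V. Probabilistic guarantees

The results of this section hold for every feature.

**Proposition 5.1:** ***(Coverage).*** Under Assumption 3.1, $\mathbb P_\rho(\rho\in\mathcal P)\ge1-\delta$.

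*Proof:* Since $\rho\le\rho_{\rm up}$, the variable $\psi_{j,k}(\Phi(X_1))$ has second moment at most $b(\Omega)\le\kappa$. For $j<J$ it is bounded by $\sqrt{N/\tau}$. By Bernstein's inequality, with probability at least $1-2e^{-\tau}$,

$$|\widehat\beta_{j,k}-\beta_{j,k}(\rho)|\le\sqrt{2\kappa\tau/N}+\tfrac43\sqrt{\tau/N}\le\varepsilon .$$

A union bound over fewer than $N$ coefficients finishes the proof. ∎

**Lemma 5.2:** ***(Interval discrepancies).*** Let $\nu$ be the difference of two members of $\mathcal P$, and let $A=\Phi^{-1}(I)$ for an interval $I$. Then

$$|\nu(A)|\le\min\big\{w(A),\,C\sqrt{\tau\,b(A)/N}\big\}.$$

*Proof:* The first bound follows from the density bounds. For the second, let $\ell\le b(A)$ be the length of $I$. The image of $\nu$ under $\Phi$ has a density $f$ with $|f|\le\kappa$ and $\int f=0$. Its Haar coefficients below level $J$ are at most $2\varepsilon$ in absolute value.

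At each level, at most two wavelets are not orthogonal to $\mathbf 1_I$. For these, $|\langle\mathbf 1_I,\psi_{j,k}\rangle|\le\min\{2^{j/2}\ell,2^{-j/2}\}$. Summing two geometric series gives $|\langle\Pi_J\mathbf 1_I,f\rangle|\le C\varepsilon\sqrt\ell$. Finally,

$$\|\mathbf 1_I-\Pi_J\mathbf 1_I\|_{L^1}\le2\min\{\ell,2^{-J}\}\le2\sqrt{\ell\,2^{-J}},$$

and $2^{-J}\le2\tau/N$. ∎

**Remark 5.3:** ***(Tight bounds give sparse sets).*** If $\int|\psi_{j,k}\circ\Phi|\,dw\le\varepsilon$, any two members of $\mathcal D$ differ by at most $\varepsilon$ in that coefficient. Its constraint can then be dropped without affecting any result below. Let $\chi:=\int\rho_{\rm gap}^2/\rho_{\rm up}$, with $0/0:=0$. By Cauchy–Schwarz, $\sum_k(\int|\psi_{j,k}\circ\Phi|\,dw)^2\le\kappa\chi$ for each $j$. Hence at most $J\kappa\chi/\varepsilon^2\le N\chi$ coefficients remain. □

## VI. Approximation analysis

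Our main result is that a suitable feature makes (2) nearly as small as possible.

**Theorem 6.1:** ***(Minimax optimality).*** Let Assumption 3.1 hold. For every $p\in[1,\infty)$, $N\ge1$, and grid, there is a feature $\Phi$, independent of the samples and of $\delta$, such that for every sample

$$\operatorname{diam}_p\mathcal P\le C\,L^{15/2}\,\tau^{1/2}\,(r_N+h).$$

For fixed bounds, a two-point argument shows that $r_N$ is at least of order $N^{-1/2}$. (Apply Lemma 6.4 below to one pair of functions with separated supports.) With $d$ and $\delta$ also fixed, a uniform grid with $h=1/N$ therefore gives $\operatorname{diam}_p\mathcal P=O(r_N\ln^8N)$.

The proof passes through a deterministic description of $r_N$, which needs three notions.

*Hidden mass.* A function $f$ is *hidden* if $0\le f\le\rho_{\rm gap}$ and $\int f^2/\rho_{\rm up}\le1/N$. Let

$$m(A):=\max\Big\{\int_Af:\ f\text{ hidden}\Big\}.$$

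The maximum is attained by weak compactness. Any nonnegative function below a hidden one is hidden. For $S,Y\subset V$, put

$$\omega_Y(S):=\min\{m(Y\cap S),\,m(Y\setminus S)\}.$$

This measures how much mass can cross the cut $S$ within $Y$ without being detected. It is a form of the modulus in [12].

*Network cost.* Let $\mu_Y:=a+w\mathbf 1_Y$, viewed as a vector on $V$. A network is *$Y$-admissible* if $\sum_y\pi(x,y)\le\mu_Y(x)$ for all $x$. Its cost is $c(\pi):=\sum_{\{x,y\}}\pi(x,y)\|x-y\|^p$. Define

$$\gamma(Y):=\inf\big\{\Lambda\,c(\pi)^{1/p}:\ \Lambda\ge1,\ \pi\text{ is $Y$-admissible},\ \Lambda\pi(\partial S)\ge\omega_Y(S)\ \ \forall S\subset V\big\}.$$

For fixed $\Lambda$, finding the best network is a linear program.

*Skeletons.* For $p>1$, mass lying along a route makes transport cheaper, because one long move can be replaced by many short ones. Only the mass $a$ is sure to be present. We therefore place the remaining mass on sets where it helps little, namely the uniformly disconnected sets of [21]. Call $Y\subset V$ *$\Delta$-disconnected* if every sequence $y_0,\dots,y_k$ in $Y$ satisfies

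$$\|y_0-y_k\|\le\Delta\max_i\|y_i-y_{i-1}\|.$$

Let $G:=\lceil\log_2K\rceil+2$ and $\Delta:=1024\,\kappa G\ln K$. A *skeleton* is a cover of $V$ by $\Delta$-disconnected sets $Y_1,\dots,Y_G$ whose intersection $H$ satisfies

$$w(H)\ge\Big(1-\frac1{2\kappa}\Big)w(V),\qquad m(H)\ge\frac12m(V). \tag{3}$$

**Theorem 6.2:** ***(Formula for the minimax radius).*** Under Assumption 3.1, skeletons exist. For each of them, $\Gamma:=\max_i\gamma(Y_i)$ satisfies

$$\frac{\Gamma}{CL^2}-h\ \le\ r_N\ \le\ CL^6\,\Gamma+2h .$$

We first show that an accurate estimator forces the existence of cheap networks. We then turn these networks into a feature.

### A. From estimators to networks

**Lemma 6.3:** ***(Existence of skeletons).*** Apply Fact 2.1 independently $G$ times to the Euclidean metric on $V$, with $\alpha=\Delta/8$. The resulting sets of padded points form a skeleton with probability at least $3/8$.

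*Proof:* Consider a sequence of padded points with $y_0\ne y_k$, and let $j$ be the first level that separates its endpoints. Then $\|y_0-y_k\|\le8\delta_j$. Some step of the sequence changes its level-$j$ cell and so is longer than $\delta_j/\alpha$. Thus each set is $\Delta$-disconnected.

Each set misses a given point with probability at most $1/(8\kappa G)$. The sets therefore fail to cover $V$ with probability at most $K2^{-G}\le1/4$. A given point lies outside $H$ with probability at most $1/(8\kappa)$. Apply Markov's inequality to $w$ and to a hidden function attaining $m(V)$. The two conditions in (3) then fail with probabilities at most $1/4$ and $1/8$. ∎

For the rest of this subsection, fix $Y\subset V$ with $w(Y)\ge(1-\frac1{2\kappa})w(V)$, and put

$$T:=4^p(r_N+h)^p,\qquad c_0:=\frac1{16\kappa}.$$

**Lemma 6.4:** ***(Confusable perturbations).*** Let $f_1^\pm,\dots,f_n^\pm$ be hidden functions carried by $2n$ disjoint subsets of $Y$, with $\int f_i^+=\int f_i^-=m_i$ and $\sum_i m_i>0$. Then there are probability vectors $P,P'\le\mu_Y$ on $V$ and numbers $\xi_i\in\{-1,0,1\}$ such that

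$$P-P'=2c_0\sum_i\xi_i(f_i^+-f_i^-)\ \text{ on }V,\qquad\sum_i|\xi_i|m_i\ge\frac18\sum_im_i,\qquad W_p^p(P,P')\le T .$$

*Proof:* The number $\theta_Y:=\theta\,w(V)/w(Y)$ lies in $[\frac1\kappa,1-\frac1{2\kappa}]$. For $\sigma\in\{-1,1\}^n$, set

$$\rho_\sigma:=\rho_{\rm low}+\theta_Y\rho_{\rm gap}\mathbf 1_Y+c_0\sum_i\sigma_i(f_i^+-f_i^-).$$

These densities belong to $\mathcal D$, induce vectors below $\mu_Y$, and are at least $\rho_{\rm up}/(2\kappa)$ on $Y$.

Two of them that differ in one sign have $\chi^2$-divergence at most $16\kappa c_0^2/N\le1/(32N)$. By Pinsker's inequality, the laws of their samples are within $1/8$ in total variation. Hence, for uniformly random $\sigma$, any decoder gets each sign wrong with probability at least $7/16$.

Let $e(\sigma,\sigma'):=\sum_{i:\sigma_i\ne\sigma_i'}m_i/\sum_im_i$ and $r:=r_N+h$. Suppose that $W_p(\rho_\sigma,\rho_{\sigma'})\le2r$ always implies $e(\sigma,\sigma')<1/8$. Take an estimator that has accuracy $r$ with probability $3/4$. Decode it to a vector $\widehat\sigma$ whose density is within $r$ of the estimate, whenever there is one. Then

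$$\mathbb E\,e(\sigma,\widehat\sigma)\le\tfrac18+\tfrac14<\tfrac7{16},$$

a contradiction. So some pair has distance at most $2r$ and $e(\sigma,\sigma')\ge1/8$. Its induced vectors are within $2r+2h\le T^{1/p}$. Take $\xi=(\sigma-\sigma')/2$. ∎

Lemma 6.4 concerns disjoint perturbations. The next result produces one network that serves all cuts at once, however they overlap.

**Proposition 6.5:** ***(Cheap networks).*** There is a $Y$-admissible network with $c(\pi)\le T$ and $CL^2\,\pi(\partial S)\ge\omega_Y(S)$ for all $S\subset V$.

*Proof:* We may assume $\omega_Y\not\equiv0$. Maximize $z$ over the $Y$-admissible networks with $c(\pi)\le T$ and $\pi(\partial S)\ge z\,\omega_Y(S)$ for all $S$. Let $z^\star$ be the value. Linear programming duality gives nonnegative multipliers $\lambda_S$, $s(x)$, and $\zeta$ with

$$\sum_S\lambda_S\,\omega_Y(S)=1,\qquad z^\star=\sum_xs(x)\mu_Y(x)+\zeta T,$$

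$$D(x,y):=\sum_S\lambda_S|\mathbf 1_S(x)-\mathbf 1_S(y)|\le s(x)+s(y)+\zeta\|x-y\|^p. \tag{4}$$

We must show that $CL^2z^\star\ge1$.

*Step 1: a hierarchy for $D$.* Apply Fact 2.1 to the nonzero pseudometric $D$ with $\alpha=128\ln K$. Let $Z$ be the set of padded points of $Y$. Each point of $Y$ is lost with probability at most $1/8$.

Apply Markov's inequality to hidden functions attaining $m(Y\cap S)$ and $m(Y\setminus S)$. It gives $\omega_Z(S)\ge\omega_Y(S)/2$ with probability at least $1/2$. We can therefore fix an outcome with

$$\sum_S\lambda_S\,\omega_Z(S)\ge1/4 .$$

Let $\mathcal C_j$ be the level-$j$ partition restricted to $Z$. Its cells have $D$-diameter at most $\delta_j$, and distinct cells are more than $t_j:=\delta_j/\alpha$ apart. Let $A_j$ be the sum of $m(I)$ over $I\in\mathcal C_j$, with one largest term omitted.

*Step 2: reduction from cuts to cells.* Define $\bar m_j(I):=m(I)$ for $I\in\mathcal C_j$, except that the omitted cell receives the value $A_j$. Then $\sum_I\bar m_j(I)=2A_j$.

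For each $S$, choose hidden functions on $Z\cap S$ and on $Z\setminus S$, both of mass $\omega_Z(S)$, and let $\nu_S$ be their difference. We have $|\nu_S(I)|\le m(I)$ and $\nu_S(Z)=0$. Hence $|\nu_S(I)|\le\bar m_j(I)$ for all $I\in\mathcal C_j$.

Choose a point $x_I$ in each cell $I$, and let $I^-$ be the parent of $I$. For large $j$ the cells have $D$-diameter zero, so $\mathbf 1_S$ is constant on them whenever $\lambda_S>0$. For such $S$, telescoping gives

$$\omega_Z(S)=\nu_S(S)=\sum_{j\ge1}\sum_{I\in\mathcal C_j}\nu_S(I)\big(\mathbf 1_S(x_I)-\mathbf 1_S(x_{I^-})\big).$$

Multiply by $\lambda_S$ and sum over $S$. Since $D(x_I,x_{I^-})\le\delta_{j-1}=8\alpha t_j$, we obtain

$$\frac14\le\sum_{j\ge1}\sum_{I\in\mathcal C_j}\bar m_j(I)\,D(x_I,x_{I^-})\le16\,\alpha\sum_{j\ge1}t_jA_j. \tag{5}$$

*Step 3: a single level.* Suppose $A_j>0$. List the cells of $\mathcal C_j$ as $I_1,I_2,\dots$ in decreasing order of hidden mass. On $I_{2i-1}$ and $I_{2i}$, choose hidden functions $f_i^+$ and $f_i^-$ of common mass $m_i:=m(I_{2i})$. Then $\sum_im_i\ge A_j/2$.

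Take $P,P'$ from Lemma 6.4. The positive and negative parts of $P-P'$ occupy different cells, and each has mass at least $c_0A_j/8$. Let $\varphi$ be the $D$-distance to the support of the negative part. Let $M$ be a $W_p$-optimal coupling of $P$ and $P'$. Since $\varphi$ is $1$-Lipschitz for $D$, inequality (4) gives

$$\frac{c_0}8\,t_jA_j\le\sum_x\varphi(x)(P-P')(x)\le\sum_{x,y}M(x,y)D(x,y)\le2\sum_xs(x)\mu_Y(x)+\zeta T .$$

Thus $t_jA_j\le Cz^\star$ for every $j$.

*Step 4: summation over levels.* First consider the levels with $t_j\ge2\zeta$. By (4), points in different cells satisfy $s(x)+s(y)\ge t_j/2$. All cells but at most one therefore lie in $\{s\ge t_j/4\}$, so $A_j\le w(Y\cap\{s\ge t_j/4\})$. The contribution of these levels to $\sum_j t_jA_j$ is at most

$$\sum_{x\in Y}w(x)\sum_{j:\,t_j\le4s(x)}t_j\le5z^\star .$$

The levels with $t_j\le\zeta T$ contribute at most $2\zeta T\,w(V)\le2\kappa z^\star$.

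Every remaining level satisfies $\zeta T<t_j<2\zeta$. Since $T\ge h^p$, there are at most $CL$ of them, and Step 3 applies to each. Hence $\sum_jt_jA_j\le CLz^\star$, and (5) yields $1\le CL^2z^\star$. ∎

### B. From networks to a feature

The first half of the next proof is a discrete form of the usual comparison between Wasserstein and negative Sobolev distances [22]. The second half removes the need for a positive lower bound.

**Lemma 6.6:** ***(Transport along a network).*** Let $Y$ be $\Delta$-disconnected and let $\pi$ be $Y$-admissible. Let $P,P'\ge a$ be probability vectors on $V$. If $|(P-P')(S)|\le n\,\pi(\partial S)$ for some integer $n\ge1$ and all $S$, then

$$W_p(P,P')\le(\Delta+2)\,n\,c(\pi)^{1/p}.$$

*Proof:* By the max-flow min-cut theorem, there is a flow within the capacities $\pi$ whose net outflow is $(P-P')/n$. Put $v:=w\mathbf 1_Y$ and

$$P_k:=v+P+\frac kn(P'-P),\qquad 0\le k\le n.$$

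Since $P_k\ge\mu_Y$, each point holds enough mass to supply all its outgoing edges at once. Moving this mass along the edges turns $P_k$ into $P_{k+1}$ at cost at most $c(\pi)$. By the triangle inequality,

$$W_p(P+v,P'+v)\le n\,c(\pi)^{1/p}.$$

It remains to remove $v$. Take an optimal coupling of $P+v$ and $P'+v$. Split the mass leaving each point proportionally between $P$ and $v$, and the mass arriving proportionally between $P'$ and $v$. This defines a flow with source nodes of supply $P$, sink nodes of demand $P'$, and transit nodes in $Y$ of throughput $v$.

Decompose this flow into paths and cycles, and discard the cycles. The endpoints of the paths define a coupling of $P$ and $P'$. Each path has its interior in $Y$, so its endpoints are at most $\Delta+2$ times its longest step apart. Hence $W_p^p(P,P')\le(\Delta+2)^p\,W_p^p(P+v,P'+v)$. ∎

**Proposition 6.7:** ***(Construction of the feature).*** Let $Y_1,\dots,Y_G$ be a skeleton. For each $i$, let $\pi_i$ be a $Y_i$-admissible network with a cut order $\prec_i$. Suppose that $\Lambda_i\ge1$ and $\Lambda_i\pi_i(\partial S)\ge\omega_{Y_i}(S)$ for all $\prec_i$-intervals $S$. Then there is a feature such that, for every sample and every $\delta\in(0,1/4]$,

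$$\operatorname{diam}_p\mathcal P\le2h+CL^{11/2}\tau^{1/2}\max_i\Lambda_i\,c(\pi_i)^{1/p}.$$

*Proof:* *Step 1: the feature.* The sets $V_i:=Y_i\setminus\bigcup_{i'<i}Y_{i'}$ partition $V$. We also partition $\Omega$ by the relative width $\eta:=\rho_{\rm gap}/\rho_{\rm up}\in[0,1]$. With $\bar l:=1+\lceil\log_2N\rceil$, let

$$\Omega_l:=\{2^{-l}<\eta\le2^{1-l}\}\quad(1\le l<\bar l),\qquad\Omega_{\bar l}:=\{\eta\le2^{1-\bar l}\}.$$

A *piece* is the intersection of a pixel of some $V_i$ with some $\Omega_l$. Order the pieces first by $i$, then by $l$, and then by $\prec_i$. Assign them consecutive intervals of $[0,1]$ with lengths proportional to their $b$-masses.

On each piece of positive mass, take the distribution function of the first coordinate under the normalized restriction of $b$. Let $\Phi$ be this function, rescaled to the interval of the piece. These distribution functions are continuous, so $\Phi$ is a feature.

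*Step 2: control by hidden mass.* We claim that

$$\min\big\{w(A),\sqrt{b(A)/N}\big\}\le C\,m(A)\qquad\text{for }A\subset\Omega_l. \tag{6}$$

Assume $w(A)>0$. If $l<\bar l$, then

$$\int_A\rho_{\rm gap}^2/\rho_{\rm up}\le2^{1-l}w(A)\le2w(A)^2/b(A).$$

So $t\rho_{\rm gap}\mathbf 1_A$ is hidden for $t=\min\{1,\sqrt{b(A)/(2N)}/w(A)\}$. If $l=\bar l$, the same integral is at most $\kappa/N$, and $t=\kappa^{-1/2}$ works. This proves (6).

A sum of $\bar l$ hidden functions on disjoint sets becomes hidden after division by $\bar l^{1/2}$. Therefore $\sum_lm(A\cap\Omega_l)\le\bar l^{1/2}m(A)$ for every $A$.

Let $P,P'$ be the vectors induced by two members of $\mathcal P$. Let $\nu_i$ be the restriction of $P-P'$ to $V_i$. If $S$ is a $\prec_i$-interval, each set $S\cap V_i\cap\Omega_l$ is a run of consecutive pieces. Up to a $b$-null set, it is thus the preimage of an interval under $\Phi$. Lemma 5.2 and (6) now give

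$$|\nu_i(S)|\le B\,m(S\cap Y_i),\qquad B:=C\sqrt{\tau L}\ge1. \tag{7}$$

After doubling $B$, this also holds for complements of intervals.

*Step 3: balancing.* Let $e_i:=\nu_i(V)$, so that $\sum_ie_i=0$. By (7) and (3), $|e_i|\le2B\,m(H)$.

Take a hidden function on $H$ of mass $m(H)>0$, and normalize it to a probability vector $\varsigma$. Since $H\subset Y_i$, we have $|e_i|\,\varsigma(S)\le2B\,m(S\cap Y_i)$ for every $S$.

The vector $\tilde\nu_i:=\nu_i-e_i\varsigma$ has zero sum. Applying the preceding bounds to a $\prec_i$-interval $S$ and to its complement gives

$$|\tilde\nu_i(S)|\le3B\,\omega_{Y_i}(S)\le3B\Lambda_i\,\pi_i(\partial S).$$

By Fact 2.2, there is a positive integer $n_i\le CL^2B\Lambda_i$ such that $|\tilde\nu_i(S)|\le n_i\,\pi_i(\partial S)$ for all $S\subset V$.

*Step 4: transport.* Subtract the vectors $\tilde\nu_i$ from $P$ one at a time, starting with those that have $e_i\ge0$. The final result is $P'$.

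Each intermediate vector is the sum of two terms. The first equals $P'$ on the groups $V_i$ already treated and $P$ on the others. The second is $\varsigma$ times a partial sum of the $e_i$, which is nonnegative by our choice of order. All intermediate vectors are therefore probability vectors that dominate $a$.

Lemma 6.6 applies at each step, so

$$W_p(P,P')\le(\Delta+2)\sum_{i=1}^Gn_i\,c(\pi_i)^{1/p}.$$

Finally, $\Delta\le CL^2$ and $G\le CL$, and returning from vectors to densities adds at most $2h$. ∎

*Proof of Theorems 6.1 and 6.2:* Skeletons exist by Lemma 6.3. Fix one. By (3), Proposition 6.5 applies to each $Y_i$. It provides networks with $\Lambda_i\le CL^2$ and $c(\pi_i)^{1/p}\le4(r_N+h)$, which proves the lower bound in Theorem 6.2. Inserting these networks into Proposition 6.7 proves Theorem 6.1.

Next apply Proposition 6.7 to networks approaching the infima $\gamma(Y_i)$. Take $\delta=1/4$, so that $\tau\le L$. By Proposition 5.1, the resulting sets cover $\rho$ with probability at least $3/4$. Their diameter bound is therefore at least $r_N$, which gives the upper bound in Theorem 6.2. ∎

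**Remark 6.8:** ***(Comparable bounds).*** If $\rho_{\rm up}\le\kappa'\rho_{\rm low}$, no skeleton is needed. Take $G=1$ and $Y_1=V$, and in the last step apply Lemma 6.6 to $\pi_1/\kappa'$ with $Y=\emptyset$. Theorem 6.2 then holds with $\Gamma=\gamma(V)$, with constants that also depend on $\kappa'$. □

### C. Computation and decisions

The network problem has exponentially many constraints, but Proposition 6.7 uses only those of a cut order. This permits the round-or-cut technique of [23].

**Proposition 6.9:** ***(Offline computation).*** Suppose that the vectors $a,w$ and an oracle for $m$ are given. Let $\mu_{\min}$ be the smallest positive entry of $a$ and $w$. A skeleton and orders that achieve Theorem 6.1 can be found without knowing $r_N$. For fixed $p$ and $\kappa$, the expected number of arithmetic operations, oracle calls, and calls to the constructions in Facts 2.1 and 2.2 is polynomial in $K$, $L$, and $\ln(\kappa/\mu_{\min})$.

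*Proof:* Repeat the sampling of Lemma 6.3 until the sets cover $V$ and satisfy (3). Fix $Y=Y_i$, and let $\Lambda\ge1$ be twice the factor $CL^2$ of Proposition 6.5. Use one variable for each pair of points at which $\mu_Y$ is positive.

For $T'=h^p,2h^p,4h^p,\dots$, run the ellipsoid method on the polytope of $Y$-admissible networks with $c(\pi)\le T'$ and $\Lambda\pi(\partial S)\ge\omega_Y(S)$ for all $S$. At each query, check nonnegativity, admissibility, and cost. Then compute a cut order and check its $O(K^2)$ intervals. A failed check gives a separating hyperplane. If all checks pass, return the network and its order.

Once $T'\ge T$, the polytope contains a cube of side $\min\{\mu_{\min},h^p\}/(2K^2)$, with one corner at half the network of Proposition 6.5. It also lies in a cube of side $\kappa$. Some query must then pass within a polynomial number of iterations, and we abandon each run after that number. The search ends with $T'\le2T$ after at most $CL$ runs, and Proposition 6.7 applies. ∎

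For $p=1$, the diameter bound translates directly into the conservatism of (1).

**Corollary 6.10:** ***(Optimal cost certificates).*** Let Assumption 3.1 hold, let $p=1$, and use the feature of Theorem 6.1. With probability at least $1-\delta$, simultaneously for all $1$-Lipschitz costs $g$,

$$0\le\max_{\rho'\in\mathcal P}\int g\rho'-\int g\rho\le CL^{15/2}\tau^{1/2}(r_N+h).$$

Conversely, suppose that for every $\rho\in\mathcal D$, with probability $3/4$, some rule bounds all these expectations from above with excess at most $r$. Then $r\ge r_N$.

*Proof:* The first claim follows from Proposition 5.1, Theorem 6.1, and Kantorovich duality. For the converse, select a distribution that obeys all the upper bounds of the rule. On the stated event, such a distribution exists and is within $r$ of $\rho$ in $W_1$. ∎

## VII. Two parallel lanes and a narrow band

Two examples with $\kappa=2$ show that the standard constructions can lose a power of $N$. We use unit cubes, since rescaling changes only constants.

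*The dyadic basis.* Let $d=p=2$, $N=16^j$ with $j\ge2$, and $t=N^{-1/4}$. Let $\rho_0$ be uniform on the two lanes $[0,1)\times[0,t^2)$ and $[0,1)\times[t,t+t^2)$. Take the bounds $\rho_0/2$ and $3\rho_0/2$.

Here $r_N=O(N^{-1/2})$, as the empirical distribution shows. The imbalance between the lanes is $O(N^{-1/2})$, and moving it across costs $O(t^2N^{-1/2})=O(1/N)$ in $W_2^2$. Along each lane the density is bounded above and below, so the remaining expected cost is also $O(1/N)$ [24].

Now multiply $\rho_0$ by $1+\vartheta$ on one lane and by $1-\vartheta$ on the other, where $\vartheta=\frac12(Nt)^{-1/2}$. The resulting density $\rho_1\in\mathcal D$ satisfies

$$W_2(\rho_0,\rho_1)\ge(\vartheta/2)^{1/2}(t-t^2)\asymp N^{-7/16}.$$

Dyadic wavelets on squares of side $\ell>2t$ have the same coefficients for both densities. A square of side $\ell\le2t$ has $\rho_0$-mass $s\le2t$. Its coefficients change by at most $\vartheta s/\ell\le\sqrt{s/(2N)}/\ell$, which is at most their standard error under $\rho_0$.

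Thus a tolerance of one standard error on every dyadic coefficient, at every resolution, admits errors of order $N^{1/16}r_N$. The dyadic basis spreads the lane imbalance over many coefficients, while a feature that lists one lane after the other records it in a single one.

*The Wasserstein ball.* Let $p=1$ and $d\ge3$, and take the bounds $1\pm\eta$ with $\eta=N^{-1/d}$. The set $\mathcal D$ has diameter of order $\eta$. Every member of $\mathcal D$ is at distance at least of order $\eta$ from every distribution on $N$ points. So a ball around the empirical distribution that covers $\rho$ contains all of $\mathcal D$ after a constant dilation.

In contrast, a histogram with $k\asymp N\eta^2$ cells has error of order at most

$$\eta k^{-1/d}+k^{1/2-1/d}N^{-1/2}\asymp\eta\,N^{-(d-2)/d^2},$$

by the dyadic transport bound [4]. By Theorem 6.1, the diameter of (2) is at most this quantity up to logarithms.

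## VIII. Conclusions

Under integrable pointwise density bounds, Haar constraints on one scalar feature give ambiguity sets that cover the true density and are minimax optimal in $W_p$, up to logarithms and the resolution error. The optimal size is governed by a network that carries the undetectable mass across every cut.

We have not optimized the power of $L$, which itself grows linearly with $d$. The offline computation is polynomial in the number of pixels and hence exponential in $d$, although its output serves all costs and all data sets of size $N$. Our constants depend on $\kappa$, and nonintegrable upper bounds are not covered. We leave open whether several features can remove these last two restrictions.
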